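\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ECE}{\mathtt{ECE}}
\newcommand{\CDL}{\mathtt{CDL}}
\newcommand{\Visit}{\mathtt{Visit}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Calibration Is Harder than Decision-Making\\ for Every Number of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic forecasts are often published once and used for many decisions. The usual way to certify them is to bound their calibration error, which in turn bounds the regret of everyone who acts on them. How much calibration error is unavoidable, and must decision makers pay for all of it?

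We prove that with $K\ge3$ outcomes, every sequential forecaster can be forced to incur calibration error $T^{(K+1)/(K+3)-o(1)}$ over $T$ rounds. The adversary is oblivious, and may even reveal the distribution of each outcome before the forecast is made. In particular, the exponent $2/3$, which was recently beaten for two outcomes, cannot be beaten for three. We use this bound to separate calibration from decision-making for every $K$: a single forecaster can keep the regret of all bounded decision tasks below $T^{K/(K+2)+o(1)}$, which is polynomially smaller than the calibration error that any forecaster can guarantee.
\end{abstract}

\section{Introduction}

Consider a model that assigns each arriving patient a distribution over three diagnoses (say, bacterial infection, viral infection, or neither). One physician uses it to decide on antibiotics, another to decide on isolation, and a third to order tests. Their costs differ, and the designer of the model may know none of them. \emph{Calibration} offers one guarantee that covers all three: if the diagnoses of the patients who received forecast $p$ really are distributed as $p$, then the best use of the forecast is to take it at face value \cite{FV97}.

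Exact calibration is out of reach in practice. Rothblum and Yona \cite{RY} asked how to act when all that is known is a bound $\alpha$ on the calibration error. For binary outcomes and binary decisions, they found the threshold with the smallest worst-case regret. Unless the costs are very asymmetric, this regret is proportional to $\alpha$. Their work takes $\alpha$ as given, and so leaves two questions on the forecaster's side. How small can $\alpha$ be made? And is making $\alpha$ small the best way to serve the decision makers?

\subsection{From two outcomes to many}

We study these questions in the sequential model of Foster and Vohra \cite{FV98}, which makes no assumption about the data. There are $K$ possible outcomes and $T$ rounds, and errors are summed over the rounds. The classical guarantee is calibration error $O(T^{K/(K+1)})$.

For $K=2$, much is known. Calibration error of order $\sqrt T$ is impossible \cite{QV}, the classical exponent $2/3$ can be improved \cite{DDFGKO}, and the optimal exponent lies between $0.580$ and $0.608$ \cite{Noarov}. Yet all decision makers can simultaneously have regret $\widetilde O(\sqrt T)$ \cite{HW}. So with two outcomes, good decisions are strictly cheaper than calibration.

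The arguments behind these results are one-dimensional. Lower bounds for many outcomes \cite{Peng,FGMS,Tang} let the dimension grow as the accuracy improves. For a fixed $K\ge3$, we know of no published lower bound whose exponent exceeds the binary one. Our contributions are:

\textbf{(1) A lower bound for every number of outcomes.} For each $K\ge3$, calibration error $T^{(K+1)/(K+3)-o(1)}$ is unavoidable (Theorem \ref{thm:lower}). This is our main result. It gives $T^{2/3-o(1)}$ for three outcomes, so a third outcome makes calibration polynomially harder.

The obstacle to such a bound is that a forecaster can \emph{cancel} old errors, by reusing an old forecast at a convenient later time. We construct a random path of outcome distributions along which different time scales offer disjoint directions of cancellation. The path reaches polynomially many distributions, and cancellation saves the forecaster only a factor $T^{o(1)}$.

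\textbf{(2) A separation between calibration and decision-making.} For every $K$, the best achievable regret for all decision makers is polynomially smaller than the best achievable calibration error (Theorem \ref{thm:sep}). For this we complement the lower bound with a self-contained proof that regret $T^{K/(K+2)+o(1)}$ is attainable, with no dependence on the number of actions. The exponents compare as follows.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & $K=2$ (prior work) & $K=3$ & $K=4$ & any $K\ge 3$\\
\hline
Calibration error, at least & $0.580$ & $2/3$ & $5/7$ & $(K+1)/(K+3)$\\
Regret of all tasks, at most & $1/2$ & $3/5$ & $2/3$ & $K/(K+2)$\\
\hline
\end{tabular}
\end{center}

\textbf{Implications for decision-making.} For $K\ge3$, average calibration error $\varepsilon$ requires $\varepsilon^{-(K+3)/2+o(1)}$ rounds, whereas average regret $\varepsilon$ for every user takes at most $\varepsilon^{-(K+2)/2-o(1)}$. A designer who certifies decisions through the calibration error therefore needs more data by a factor of at least about $\varepsilon^{-1/2}$, whichever calibration algorithm is used.

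\textbf{Organization.} Section \ref{sec:prelims} defines the two measures of error. Section \ref{sec:cancel} explains cancellation and how to prevent it. Section \ref{sec:lower} states the lower bound and Section \ref{sec:upper} the separation. We close with related work (Section \ref{sec:related}) and open questions (Section \ref{sec:discuss}). The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelims}

Let $\Sigma_K$ be the set of distributions on $K$ outcomes. We identify the outcomes with its vertices $e_1,\dots,e_K$. In round $t=1,\dots,T$, the forecaster chooses $p_t\in\Sigma_K$ and the adversary simultaneously chooses an outcome $y_t$. Both know $T$, see the past, and may randomize. The adversary is \emph{oblivious} if it ignores the forecasts. Throughout, $K$ is fixed and $T\to\infty$.

\subsection{Calibration}

The \emph{residual} of a forecast value $p$ after $t$ rounds is
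\[
R_t(p)=\sum_{s\le t}w_s(p)\,(y_s-p),\qquad w_s(p)=\mathbf 1[p_s=p].
\]

\begin{definition}[Calibration error]
$\ECE=\sum_p\|R_T(p)\|_1$.
\end{definition}

This is $T$ times the usual expected calibration error of the transcript. Some works let the forecaster announce a finitely supported distribution $w_t(\cdot)$ over forecasts, and compute residuals with these weights. We call such a forecaster \emph{fractional}. Ordinary forecasters are a special case.

\subsection{Utility-based metrics}

A \emph{task} consists of a finite set of actions and utilities $u(a,e_k)\in[0,1]$, extended affinely in the second argument. Its \emph{value function} $\varphi(x)=\max_a u(a,x)$ is convex. On seeing $p$, the decision maker takes an action $a_p$ that maximizes $u(\cdot,p)$. As in \cite{RY}, we compare this with the best use of the forecasts in hindsight. Here the comparison is with every map from forecasts to actions.

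\begin{definition}[Calibration decision loss \cite{HW}]
\[
\CDL=\sup\ \sum_p\ \max_a\sum_{t:\,p_t=p}\big(u(a,y_t)-u(a_p,y_t)\big),
\]
where the supremum is over all tasks and all choices of best responses $a_p$.
\end{definition}

In particular, $\CDL$ bounds the swap regret of every decision maker. We analyze it through the second differences
\[
\Delta_v\varphi(x)=\varphi(x+v)+\varphi(x-v)-2\varphi(x).
\]
These are linear in $\varphi$. For convex $\varphi$ they are nonnegative, and even and convex in $v$.

\begin{lemma}\label{lem:basic}
We have $\CDL\le\ECE$. Moreover, on any $n$ rounds with common forecast $p$ and average outcome $\bar y$, the regret of a task against its best fixed action is at most $n\,\Delta_{\bar y-p}\varphi(p)$.
\end{lemma}

\begin{proof}
The affine function $u(a,\cdot)-u(a_p,\cdot)$ is nonpositive at $p$ and lies in $[-1,1]$ at the vertices. This gives the first claim. For the second, the regret equals $n(\varphi(\bar y)-u(a_p,\bar y))$, and
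$u(a_p,\bar y)=2\varphi(p)-u(a_p,2p-\bar y)\ge2\varphi(p)-\varphi(2p-\bar y)$.
\end{proof}

\section{From Sampling Noise to Permanent Error}\label{sec:cancel}

Suppose the adversary goes through $M$ distributions and draws $T/M$ outcomes from each. A forecaster who reports the true distribution has error of order $\sqrt{MT}$, from sampling noise alone. We would like to show that no forecaster does much better, with $M$ as large as possible.

\textbf{Example} (Cancellation). Suppose the outcome is binary, and the event has occurred too rarely on the days with forecast $0.5$. If its true probability later becomes $0.9$, the forecaster can announce $0.5$ for a few days and erase the residual. In general, using $p$ while the truth is $x$ moves the residual of $p$ in the direction $x-p$. If the forecaster can foresee that a direction will become available, it can also bias its forecasts in advance, so that this is the direction it will need.

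Our adversary arranges its distributions in a tree of constant depth $L$. Seen from any point, the later distributions that branch off at depth $j$ lie in a narrow cone $C_j$. The cones rotate with $j$, so that $C_j$ meets the sum of the coarser cones only at the origin.

Now suppose the visit to the parent may end at any moment between two children, with a small probability $q$. A residual that needs $C_j$ in order to be cancelled survives with probability $q$. A residual that $C_j$ cannot cancel is passed on to the coarser levels, at the loss of a constant factor. The key point is that \emph{the factor $q$ is paid once, and not once per level}. For large $L$, it is an arbitrarily small power of $T$.

Rotation needs two dimensions, which is why three outcomes behave differently from two. In the remaining dimensions we place the children of a node on nested paraboloids, visited from the outside in.

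\section{Unavoidable miscalibration}\label{sec:lower}

\begin{theorem}[Lower bound on calibration error]\label{thm:lower}
Fix $K\ge3$ and $\delta>0$. There is $c>0$ such that, for all sufficiently large $T$, some oblivious adversary forces
\[
\E[\ECE]\ \ge\ c\,T^{\frac{K+1}{K+3}-\delta}
\]
against every forecaster. This holds even if the forecaster is fractional and is told, before each round, the distribution from which the outcome will be drawn.
\end{theorem}

The proof is in Appendix \ref{app:lower}. It has three parts:
\begin{enumerate}
\item Showing that the later distributions lie in rotating cones.
\item Showing that the residual of a forecast at the end of a visit leaves a proportional error at time $T$.
\item Deducing that a forecaster with small error must stay close to the truth, and must then keep its sampling noise.
\end{enumerate}

The theorem also applies to the squared calibration error $\sum_p\|R_T(p)\|_2^2/n_p$, where $n_p$ is the number of uses of $p$. By Cauchy--Schwarz this is at least $\ECE^2/(KT)$, so its minimax value is at least $T^{(K-1)/(K+3)-o(1)}$.

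\section{Decision-making under unavoidable miscalibration}\label{sec:upper}

Lemma \ref{lem:basic} converts a calibration guarantee into a regret guarantee, and Theorem \ref{thm:lower} limits what this conversion can deliver. Decision makers can do better. Let $\ECE^\star_K(T)$ and $\CDL^\star_K(T)$ be the minimax expected values of the two measures.

\begin{theorem}[Separation]\label{thm:sep}
For every $K\ge3$,
\[
\frac{\ECE^\star_K(T)}{\CDL^\star_K(T)}\ \ge\ T^{\frac{2}{(K+2)(K+3)}-o(1)}.
\]
\end{theorem}

Together with the binary case \cite{QV,HW}, this gives a polynomial separation for every $K\ge2$. Theorem \ref{thm:sep} follows from Theorem \ref{thm:lower} and the next bound.

\begin{proposition}\label{prop:upper}
For every $K\ge2$, some forecaster has $\E[\CDL]\le T^{K/(K+2)+o(1)}$ against every adaptive adversary.
\end{proposition}

The proof is in Appendices \ref{app:max} and \ref{app:upper}. It also has three parts:
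\begin{enumerate}
\item Reducing forecasting, by the minimax theorem, to rounding known distributions to a small set of values.
\item Applying the minimax theorem again, so that the unknown task becomes a martingale of convex value functions. A distribution may be rounded within any region on which the current function is nearly affine.
\item Showing that such a martingale cannot produce many more of these regions over its whole history than one convex function can. This is a maximal inequality (Proposition \ref{prop:max}).
\end{enumerate}

\section{Further Related Work}\label{sec:related}

\textbf{Lower bounds for calibration.} The plan of creating errors by sampling noise, and protecting them by restricting the future, is due to Qiao and Valiant \cite{QV}. It was developed further in \cite{DDFGKO,Noarov}. In one dimension, what is protected is a sign; our cones take the place of signs. Trees with randomly shortened visits appear in lower bounds for swap regret \cite{DDFG,PR}, and hierarchical adversaries are used for high-dimensional calibration in \cite{Peng,Tang}. Collina et al.\ \cite{CLNR} prove a $T^{2/3}$ lower bound for binary \emph{multi}calibration. They use groups to force accurate forecasts and then apply anti-concentration. Our last step follows the same outline, without groups.

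\textbf{Forecasting for unknown decision makers.} Kleinberg et al.\ \cite{KLST} introduced the goal of low external regret for all tasks. Roth and Shi \cite{RS} and Hu and Wu \cite{HW} studied swap regret. Rivkin et al.\ \cite{Rivkin} obtain swap regret $\widetilde O(\sqrt{kT})$ in any fixed dimension for tasks with at most $k$ actions, and ask whether the dependence on $k$ can be avoided. For one known task, the algorithm of Fishelson et al.\ \cite{FKOLST} for $K$-dimensional bilinear payoffs has swap regret $\widetilde O(T^{(K+1)/(K+3)})$. Decisions under weaker measures of calibration are studied in \cite{HWY}.

\textbf{Techniques.} The minimax approach to forecasting is Hart's \cite{Hart}. The random creation of forecast values is modeled on Meyerson's algorithm for facility location \cite{Meyerson}. The sections in Appendix \ref{app:max} are a form of Macbeath regions \cite{Macbeath}, and the induction on scales there is in the style of multilinear Kakeya arguments \cite{BCT}.

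\section{Discussion}\label{sec:discuss}

For every number of outcomes, some of the unavoidable miscalibration can be made harmless to all decision makers at once. We have not determined the exact exponent of either problem. In particular, we do not know whether $T^{2/3+o(1)}$ calibration error is achievable with three outcomes.

Our results also have two limits of scope. The constants depend on $K$, so the bounds are informative only when $T$ is large compared with $K$. And the forecaster of Proposition \ref{prop:upper} comes from the minimax theorem; finding an efficient one with the same guarantee is a natural next step.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix an integer $L\ge3/\delta$. Let $d=K-1$ and $m=d-2$. We write points of $\R^d$ as $(\xi,\eta,\zeta)\in\R^m\times\R\times\R$; for $K=3$ there is no $\xi$. The Euclidean norm is $|\cdot|$. We use a large constant $A=A(K,L)$, fixed in Part 1, and an integer $H$ that grows with $T$. Constants $C,c>0$ depend only on $K$ and $L$.

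Let $D=2(Ld+1)$ and $Q=[-D,D]^d$. Choose a simplex in $\R^d$ that contains $Q$ in its interior and has $(0,A^2,0)$ as a vertex. Identify it affinely with $\Sigma_K$, with this vertex as $e_1$. On residuals, the norm $\|\cdot\|_1$ of the original coordinates and the norm $|\cdot|$ are then within constant factors. Every distribution in $Q$ gives each outcome probability at least $c$.

\textbf{The tree.} Take a complete tree of depth $L$ with $N=H^d$ children per internal node. Label the children by the pairs
\[
(v,i)\in\{0,\dots,H-1\}^m\times\{0,\dots,H^2-1\},
\]
and order them so that $i$ is nondecreasing. Each node has its own affine coordinates on $\R^d$, and the root has the standard ones. If a node of depth $j$ has label $(v,i)$, its coordinates $(\xi',\eta',\zeta')$ are related to those of its parent by
\begin{equation}\label{eq:chart}
\xi=\frac{v+\xi'/A}{H},\qquad
\eta=\frac{|v|^2+i+2v\cdot\xi'/A+\eta'/A^2}{H^2},\qquad
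\zeta-j\eta=\frac{\zeta'-j\eta'}{(AH)^2}.
\end{equation}
For a node $\sigma$, let $Q_\sigma$ be the set of points whose $\sigma$-coordinates lie in $Q$. Let $M_\sigma$ be the linear map that expresses a difference of points in $\sigma$-coordinates. By \eqref{eq:chart}, passing from the parent to the child acts on differences by
\begin{equation}\label{eq:linear}
(\xi,\eta,\zeta)\ \longmapsto\ (AH)^2\Big(\frac{\xi}{AH},\ \ \eta-\frac{2v\cdot\xi}{H},\ \ \zeta-\frac{2j\,v\cdot\xi}{H}\Big).
\end{equation}
This map has norm at most $CH^2$.

\textbf{The adversary.} Let $q=1/N$, and let $n=\Theta(H^{4L})$ be an integer chosen in Part 3. The procedure $\Visit(\sigma)$ is defined as follows.
\begin{itemize}
\item If $\sigma$ is a leaf, draw $n$ independent outcomes from the origin of its coordinates.
\item Otherwise, go through the children in order. Before each child $\tau$, toss a coin and return with probability $q$; if not, run $\Visit(\tau)$. Return after the last child.
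\end{itemize}
We call the moments just before the coins of $\Visit(\sigma)$, and the moment after its last child, the \emph{checkpoints} of $\sigma$. At each checkpoint the visit ends with probability at least $q$.

Let $H$ be the largest integer with $nN^L\le T$. The adversary runs $\Visit(\text{root})$. It then picks a uniformly random outcome and repeats it until round $T$. Let $x_t$ be the distribution used in round $t$.

Since the adversary is oblivious, we may assume that the forecaster is deterministic. Only finitely many forecast values can then occur. We split each increment of a residual into \emph{drift} and \emph{noise}:
\[
w_t(p)(y_t-p)=w_t(p)(x_t-p)+w_t(p)(y_t-x_t).
\]
The noise has mean zero given the past, even if we also condition on all the coins and on the final repeated outcome.

\medskip
\textbf{Part 1: The cones.} For $0\le j\le L$, define the closed convex cone
\[
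C_j=\{(\xi,\eta,\zeta):\ |\xi|\le\eta,\ |\zeta-j\eta|\le\eta/4\},
\]
and for $1\le j\le L$ define
\[
C_{<j}=\{(\xi,\eta,\zeta):\ |\xi|\le\eta,\ -\eta/4\le\zeta\le(j-3/4)\eta\}.
\]
The cone $C_{<j}$ contains $C_0,\dots,C_{j-1}$ and meets $C_j$ only at $0$. By compactness of the unit sphere,
\begin{equation}\label{eq:angle}
\max\{\dist(z,C_j),\ \dist(z,C_{<j})\}\ge c|z|\qquad\text{for all }z\in\R^d.
\end{equation}

\begin{lemma}\label{lem:cones}
If $A$ is large enough in terms of $K$ and $L$, the following hold.
\begin{enumerate}
\item[(a)] The box $Q_\tau$ of a child lies in $Q/2$ in the coordinates of its parent. Distinct boxes of the same depth are disjoint.
\item[(b)] Let $\sigma_0,\dots,\sigma_j=\sigma$ be the path from the root to $\sigma$, and let $p\in Q_\sigma$. If $x$ lies in the box of a later sibling of $\sigma_l$, then $M_\sigma(x-p)\in C_l$. Also, $M_\sigma(e_1-p)\in C_0$.
\end{enumerate}
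\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ does not depend on $A$ or $H$. For large $A$, equation \eqref{eq:chart} shows that points of a child's box have $\|\xi\|_\infty\le2$, $|\eta|\le d$ and $|\zeta|\le Ld+1$. So they lie in $Q/2$.

Let $\sigma_l$ have label $(v,i)$. Let $x$ have coordinates $(\xi'',\eta'',\zeta'')\in Q$ in a later sibling with label $(w,k)$. Put $s=|w-v|^2+k-i$. Since the labels are distinct integer vectors and $k\ge i$, we have $s\ge\max\{1,|w-v|\}$. By \eqref{eq:chart}, the $\sigma_l$-coordinates of $x$ satisfy
\[
\xi'=A(w-v)+\xi'',\qquad \eta'=A^2s+2A(w-v)\cdot\xi''+\eta'',\qquad \zeta'-l\eta'=\zeta''-l\eta''.
\]
Hence, for every $p\in Q_{\sigma_l}$,
\[
M_{\sigma_l}(x-p)=A^2s\,\big((0,1,l)+O(1/A)\big).
\]
This vector is nonzero, so sibling boxes are disjoint, which completes (a).

By \eqref{eq:linear} and $|v|\le\sqrt m\,H$, a positive multiple of $(0,1,l)+O(1/A)$ keeps this form when we pass to a child. There are at most $L$ such steps, so $M_\sigma(x-p)\in C_l$ for large $A$. The same argument applies to $e_1-p=A^2((0,1,0)+O(1/A))$.
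\end{proof}

\textbf{Part 2: Residuals persist.} Let $P_{\text{root}}$ be the set of all forecast values. For any other node $\sigma$, let $P_\sigma$ be the set of those that lie in $Q_\sigma$.

\begin{lemma}\label{lem:lock}
Let $\sigma$ have depth $j$ and let $p\in P_\sigma$. If $p$ has residual $R$ when $\Visit(\sigma)$ returns, then, conditionally on everything up to that moment,
\[
\E\|R_T(p)\|_1\ \ge\ c\,q\,H^{-2j}\,|M_\sigma R|.
\]
\end{lemma}

\begin{proof}
Write $M=M_\sigma$, so that $H^{2j}\|z\|_1\ge c|Mz|$ for every residual $z$. Let $\sigma_0,\dots,\sigma_j=\sigma$ be the path from the root. At the moment $\Visit(\sigma_l)$ returns, let $R^{(l)}$ be the residual of $p$, and let $W_l$ be the conditional expectation of $H^{2j}\|R_T(p)\|_1$. We prove by induction on $l$ that
\[
W_l\ge c_l\,q\,|MR^{(l)}|
\]
for constants $c_l>0$.

Let $l=0$, and use the original coordinates of $\Sigma_K$. If the repeated outcome is $e_k$, the $k$-th coordinate of the residual can no longer decrease. The coordinates of $R^{(0)}$ sum to zero, so their positive parts sum to $\|R^{(0)}\|_1/2$. Therefore $W_0\ge H^{2j}\|R^{(0)}\|_1/(2K)\ge c|MR^{(0)}|$.

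Now let $l\ge1$, and put $z=-MR^{(l)}$. We bound $W_l$ in two ways.

First, until $\Visit(\sigma_{l-1})$ returns, all rounds belong to later siblings of $\sigma_l$. By Lemma \ref{lem:cones}, $M$ maps their drift into $C_l$, and their noise has mean zero. So the conditional mean of $MR^{(l-1)}$ lies in $-z+C_l$. The induction hypothesis and Jensen's inequality give
\[
W_l\ge c_{l-1}\,q\,\dist(z,C_l).
\]

Second, with probability at least $q/K$, the visit to $\sigma_{l-1}$ ends immediately and the repeated outcome is $e_1$. On this event, $M$ maps all the remaining drift into $C_{<l}$. The noise still has mean zero given the event. By Jensen's inequality again,
\[
W_l\ge c\,q\,\dist(z,C_{<l}).
\]
Taking the larger bound and applying \eqref{eq:angle} completes the induction.
\end{proof}

For a node $\tau$ with parent $\sigma$, let $I_\tau(p)$ be the change in the residual of $p$ during $\Visit(\tau)$. Set $I_\tau(p)=0$ if $\tau$ is not visited.

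Let $\sigma$ have depth $j$, let $p\in P_\sigma$, and fix a checkpoint of $\sigma$. If it is reached, the visit ends there with probability at least $q$. So Lemma \ref{lem:lock} bounds the residual $R$ of $p$ at that checkpoint:
\[
\E\big[\mathbf 1[\text{reached}]\cdot|M_\sigma R|\big]\le CN^2H^{2j}\,\E\|R_T(p)\|_1 .
\]
Now $I_\tau(p)$ is the difference of the residuals at two checkpoints, and $|M_\tau z|\le CH^2|M_\sigma z|$. Each $p$ belongs to at most one set $P_\sigma$ per depth, and each $\sigma$ has $N$ children. Summing, we obtain
\begin{equation}\label{eq:Z}
Z:=\sum_{\tau\ne\text{root}}\ \sum_{p\in P_{\text{parent}(\tau)}}\E|M_\tau I_\tau(p)|\ \le\ CN^3H^{2L}\,\E[\ECE].
\end{equation}

\textbf{Part 3: Accuracy and noise.} We show that $Z\ge cT$. For a leaf $\lambda$, let $b_\lambda$ be the total weight placed on forecasts outside $Q_\lambda$ during $\Visit(\lambda)$, and let $b_\lambda=0$ if $\lambda$ is not visited. We first claim that
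\begin{equation}\label{eq:b}
\sum_\lambda\E\, b_\lambda\le Z.
\end{equation}
Suppose $p\in P_{\text{parent}(\tau)}\setminus Q_\tau$. Some $\tau$-coordinate of $p$ exceeds $D$ in absolute value. During $\Visit(\tau)$, all the $\tau$-coordinates of $x_t$ are at most $D/2$ in absolute value. So one fixed coordinate of $M_\tau(x_t-p)$, taken with a fixed sign, is at least $1$ throughout the visit. Since the noise has mean zero, the expected weight placed on $p$ during $\Visit(\tau)$ is at most $\E|M_\tau I_\tau(p)|$.

If $p\notin Q_\lambda$, this applies to the first node $\tau\ne\text{root}$ on the path to $\lambda$ whose box omits $p$. This proves \eqref{eq:b}.

Next, fix a leaf $\lambda$ and condition on its being visited. For each of its $n$ rounds, let $\theta_t$ be the $\eta$-coordinate of $H^{-2L}M_\lambda(y_t-x_t)$. By \eqref{eq:linear}, this linear functional has norm between $1$ and $C$. So the $\theta_t$ are i.i.d.\ with mean zero, absolute value at most $C$, and variance at least $c$. Comparing second and fourth moments gives $\E|\sum_t\theta_t|\ge c_*\sqrt n$ for a constant $c_*>0$.

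Let $\omega_t\in[0,1]$ be the weight placed on $P_\lambda$ in round $t$. It is chosen before $y_t$, so
\[
\E\Big(\sum_t(1-\omega_t)\theta_t\Big)^2\le C\,\E\sum_t(1-\omega_t)^2\le C\,\E\, b_\lambda .
\]
The $\eta$-coordinate of $\sum_{p\in P_\lambda}M_\lambda I_\lambda(p)$ equals $H^{2L}\sum_t\omega_t\theta_t$ plus a drift of absolute value at most $Dn$. Choose $n=\lfloor(c_*H^{2L}/(D+2))^2\rfloor$. Then
\[
\sum_{p\in P_\lambda}\E|M_\lambda I_\lambda(p)|
\ \ge\ H^{2L}\big(c_*\sqrt n-C\sqrt{\E\, b_\lambda}\big)-Dn
\ \ge\ 2n-C\sqrt{n\,\E\, b_\lambda}
\ \ge\ n-C\,\E\, b_\lambda .
\]
Each leaf is visited with probability at least $(1-1/N)^{NL}\ge4^{-L}$. Remove the conditioning, sum over the leaves, and use \eqref{eq:b}. This gives $Z\ge4^{-L}nN^L-CZ$, and so $Z\ge c\,nN^L$.

By the choice of $H$, both $T$ and $nN^L$ are of order $H^{L(d+4)}$. Hence \eqref{eq:Z} yields
\[
\E[\ECE]\ \ge\ c\,T\,H^{-2L-3d}\ \ge\ c\,T^{\,1-\frac2{d+4}-\frac3L}\ \ge\ c\,T^{\frac{K+1}{K+3}-\delta}.\qquad\qed
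\]

\section{A maximal inequality for convex martingales}\label{app:max}

From here on, constants $C,c>0$ depend only on the dimension $d$, and $B$ is the unit ball of $\R^d$. For a symmetric convex set $S$, we write $\|\cdot\|_S$ for its gauge and $S^\circ$ for its polar. Two such sets are \emph{$\kappa$-comparable} if each lies in $\kappa$ times the other.

We use two classical facts. By John's theorem, a symmetric convex body $S$ lies between an ellipsoid and its dilation by $\sqrt d$; in particular $\vol S\cdot\vol S^\circ\ge c$. By Minkowski's centroid inequality, the distance from the centroid of a compact convex set to a supporting hyperplane is at least $1/(d+1)$ times the width in that direction.

\subsection{Sections}

For a convex function $\varphi:\R^d\to\R$ and a height $h>0$, define
\[
S^\infty_\varphi(x,h)=\{v:\Delta_v\varphi(x)\le h\},\qquad
S_\varphi(x,h)=S^\infty_\varphi(x,h)\cap B,\qquad
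m_\varphi(x,h)=\frac{h^d}{(\vol S_\varphi(x,h))^2}.
\]
The \emph{section} $S_\varphi(x,h)$ describes a region on which $\varphi$ is affine up to error $h$. For smooth strongly convex $\varphi$, the quantity $m_\varphi(x,h)$ tends to a constant times $\det\nabla^2\varphi(x)$ as $h\to0$.

Fix radii $\rho_d\ge3$, each sufficiently large in terms of $d$ and $\rho_1,\dots,\rho_{d-1}$, and write $\rho=\rho_d$. With $e_i$ now the standard basis of $\R^d$, define the \emph{size}
\[
\|\varphi\|=\sum_{i=1}^d\Delta_{2\sqrt d\rho\, e_i}\varphi(0).
\]
It is linear in $\varphi$. After subtracting a supporting affine function at $0$, we have $0\le\varphi\le\|\varphi\|$ on $2\rho B$, and $\varphi$ is $\|\varphi\|$-Lipschitz on $\rho B$. We record four elementary facts.

\begin{enumerate}
\item[(F1)] If $h\le h'$, then $S_\varphi(x,h)\subseteq S_\varphi(x,h')\subseteq(h'/h)S_\varphi(x,h)$.

\item[(F2)] Let $S=S_\varphi(x,h)$. After subtracting a supporting affine function at $x$, we have $0\le\varphi\le h$ on $x+S$. So $\Delta_w\varphi(x+v)\le2h$ for $v,w\in S/2$, and $S/4\subseteq S_\varphi(x+v,h)$. Applying this in both directions shows that $S$ and $S_\varphi(x+v,h)$ are $4$-comparable when $v\in S/8$.

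\item[(F3)] If $\|\varphi\|\le1$, $x\in2B$ and $h\le2$, then $(h/2)B\subseteq S_\varphi(x,h)$.

\item[(F4)] Let $G$ be linear and invertible with $GB\subseteq B$. Let $a>0$, $x=x_0+Gy$ and $\tilde\varphi(y)=\varphi(x)/a$. Then $G\,S_{\tilde\varphi}(y,h/a)=S_\varphi(x,h)\cap GB$, and so
\[
m_\varphi(x,h)\,dx\le\frac{a^d}{|\det G|}\,m_{\tilde\varphi}(y,h/a)\,dy .
\]
\end{enumerate}

A \emph{convex martingale} is a sequence $\varphi_t=\E_t\varphi$, $t=0,\dots,n$. Here $\varphi$ is a random convex function on a finite probability space, and $\E_t$ is conditional expectation along a filtration $(\mathcal F_t)$. We write $S_t$ and $m_t$ for $S_{\varphi_t}$ and $m_{\varphi_t}$. A time $t$ is \emph{good} if $\|\varphi_t\|\le1$. Define
\[
\mathcal M_d(h)=\sup\ \E\int_B\max_{t\text{ good}}m_t(x,h)\,dx,
\]
where the supremum is over all convex martingales. An empty maximum is $0$, and $\mathcal M_0=1$.

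\begin{proposition}\label{prop:max}
For every $d$, we have $\mathcal M_d(h)\le h^{-o(1)}$ as $h\to0$.
\end{proposition}

By (F3), $\mathcal M_d(h)\le Ch^{-d}$ for $h\le1$. We can also enlarge the domain of integration. Cover $2B$ by $C$ balls of radius $1/(2\sqrt d)$ and apply (F4) with $a=2d$ to each; good times remain good. This gives
\begin{equation}\label{eq:2B}
\E\int_{2B}\max_{t\text{ good}}m_t(x,h)\,dx\le C\,\mathcal M_d(h/2d).
\end{equation}

\subsection{A section rarely changes shape}

\begin{lemma}\label{lem:epochs}
Fix $z\in2B$ and $h\le1/2$. There are stopping times $\sigma_1<\sigma_2<\cdots$, good whenever finite, with the following properties.
\begin{enumerate}
\item[(a)] Every good time $t$ lies in an \emph{epoch} $[\sigma_i,\sigma_{i+1})$, and $S_t(z,h)$ is $6$-comparable to $S_{\sigma_i}(z,h)$.
\item[(b)] Every nonnegative adapted process $W$ satisfies $\E\sum_iW_{\sigma_i}\le C\log(1/h)\,\E\max_iW_{\sigma_i}$, where $i$ ranges over the finite $\sigma_i$.
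\end{enumerate}
\end{lemma}

\begin{proof}
Define the norm
\[
N_t(v)=|v|+\inf_{s>0}\frac{1+\Delta_{sv}\varphi_t(z)/h}{s}.
\]
By convexity, the infimum lies between one and two times the gauge of $S^\infty_{\varphi_t}(z,h)$. So $N_t$ lies between one and three times the gauge of $S_t(z,h)$. For each $v$, the process $N_t(v)$ is an infimum of martingales, and hence a supermartingale.

Let $\sigma_1$ be the first good time. Let $\sigma_{i+1}$ be the first good time $t>\sigma_i$ at which $N_t(v)/N_{\sigma_i}(v)\notin[1/2,2]$ for some $v\neq 0$. This gives (a).

Let $U_t$ be the unit ball of $N_t$, and let $X_t=\log\vol U_t$. Condition on the history at $\sigma=\sigma_i$. Put $\tau=\min\{\sigma_{i+1},n\}$ and $f(v)=N_\tau(v)/N_\sigma(v)$. For $v$ uniform in $U_\sigma$, polar integration and Jensen's inequality give
\[
X_\tau-X_\sigma=\log\E_vf^{-d}\ \ge\ d\,\E_v[f-1-\log f]-d\,\E_v[f-1].
\]
By optional stopping, $\E_v[f-1]$ has nonpositive conditional mean. The first term is nonnegative, and we claim it is at least $c$ when $\sigma_{i+1}<\infty$.

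On the unit sphere of $N_\sigma$, the function $f$ is $(\max f)$-Lipschitz for $N_\sigma$. If $\max f>2$, then $f\ge3/2$ within distance $1/4$ of the maximizer. Otherwise $\min f<1/2$, and $f\le3/4$ within distance $1/8$ of the minimizer. In both cases, the cone over this neighborhood contains a translate of $U_\sigma/32$ that lies inside $U_\sigma$. This proves the claim.

We always have $X_t\le C$, and by (F3) we have $X_t\ge-C\log(1/h)$ at good times. Summing the increments, the expected number of epochs from $\sigma_i$ onward, given the history at $\sigma_i$, is at most $C\log(1/h)$. Apply this at the first epoch with $W_{\sigma_i}>w$, and integrate over $w>0$. This gives (b).
\end{proof}

\subsection{The cylindrical case}

Fix $1\le r\le d$, $\ell\ge2$ and $0<k\le1/2$. Let $\psi$ be convex, $z\in B$, and let $E\subseteq B$ be a symmetric convex body. We say that $(\psi,g)$ \emph{fits} $(z,E)$ if $0<g\le2\|\psi\|$ and some subspace $V$ of codimension $r$ satisfies
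\begin{equation}\label{eq:fit}
\ell^{-1}E\ \cup\ (V\cap\rho B)\ \subseteq\ S^\infty_\psi(z,g)\ \subseteq\ \ell E+V .
\end{equation}
In words, $\psi$ is flat along $V$, and across $V$ its section has roughly the shape of $E$.

A pair $(t,z)$ is \emph{cylindrical} if $t$ is good and there is a random variable $g\ge0$ such that $\E_tg\ge k/d$ and $(\varphi,g)$ fits $(z,S_t(z,k))$ whenever $g>0$.

\begin{lemma}\label{lem:cyl}
\[
\E\int_B\ \max_{t:\,(t,z)\text{ cylindrical}}m_t(z,k)\,dz\ \le\ C\ell^C\log^3(1/k)\,\big(1+\mathcal M_{d-r}(k/2d)\big).
\]
\end{lemma}

\begin{proof}
By conditioning on the first good time, we may assume that $\mathcal F_0$ is trivial and $\|\varphi_0\|\le1$. Let $s=d-r$. We define a martingale of densities on $s$-dimensional flats, and bound $m_t$ by an average of the same quantity on the flats through $z$. For $s=0$, flats are points and zero-dimensional volumes equal $1$.

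\emph{Step 1: a density on flats.} Split the coordinates as $(w,u)\in\R^s\times\R^r$. For a suitable splitting, any given $V$ is a graph $\{(w,A_0w)\}$ whose matrix $A_0$ has entries in $[-1,1]$ (choose a largest minor). All integrals over flats below include a sum over the finitely many splittings.

A flat $F=\{(w,b+Aw)\}$ is determined by its heights $u_i=b+Aw_i$ over the points $w_0=0$ and $w_i=e_i$, $1\le i\le s$. We use the measure $dF=db\,dA=du_0\cdots du_s$.

Let $\psi$ have size $1$, with a supporting affine function at $0$ subtracted. Let $C_1$ be a large constant depending only on $d$, chosen before $\rho$. For $0<g\le2$, define
\[
\nu_{\psi,g}(F)=\int_{a\in\R^r,\ |a|\le C_1}\ \prod_{i=0}^s\pi_{i,a}(u_i)\,da,
\]
where $\pi_{i,a}$ is the probability density on $\{|u|\le C_1\}$ proportional to $\exp(-(\psi(w_i,u)-a\cdot u)/g)$. Then $\int\nu_{\psi,g}\,dF\le C$. Since $\psi$ is Lipschitz, we also have $\nu_{\psi,g}\le Cg^{-C}$. Put
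\[
\nu_t(F)=\E_t\Big[\|\varphi\|\sum_{g}\nu_{\varphi/\|\varphi\|,\,g}(F)\Big],
\]
where $g$ ranges over the powers of two in $[k/2d,2]$, and functions of size $0$ contribute $0$. For each $F$ this is a nonnegative martingale. It vanishes outside a bounded set of flats, it is at most $k^{-C}$ at good times, and $\int\nu_0\,dF\le C\log(1/k)$.

\emph{Step 2: the density is large near $z+V$.} Suppose $\|\psi\|=1$ and $(\psi,g)$ fits $(z,E)$. Write $S=S^\infty_\psi(z,g)$. We first find a slope $a^*\in\R^d$ with $|a^*|\le3$ such that $f(v)=\psi(z+v)-\psi(z)-a^*\cdot v$ satisfies
\begin{equation}\label{eq:growth}
f(v)\ge c_2\,g\|v\|_S-g\ \text{ for all }v,\qquad f\le2g\ \text{ on }S,
\end{equation}
where $c_2=1/(2d+2)$.

Take $a^*$ to be the centroid of the $g$-subdifferential $\{a:\psi(z+v)-\psi(z)\ge a\cdot v-g\ \text{for all }v\}$. This set lies in $3B$, and its support function is \cite[\S23]{Rock}
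\[
v\mapsto\inf_{\lambda>0}\big(\psi(z+\lambda v)-\psi(z)+g\big)/\lambda .
\]
To bound its width, we may subtract a supporting affine function at $z$. The support function is then nonnegative. If $\|v\|_S=1$, one of $\psi(z\pm v)-\psi(z)$ is at least $g/2$, and by convexity so is the support function in that direction. So the width in direction $v$ is at least $g\|v\|_S/2$. The centroid inequality and the choice $\lambda=1$ give the first bound in \eqref{eq:growth}. The second follows from $f(v)+f(-v)\le g$ on $S$ and $f\ge-g$.

Write $z=(w_z,u_z)$. Let $\Pi_A(w,u)=u-Aw$ and $D=\Pi_{A_0}E$. Let $u_i^0=u_z+A_0(w_i-w_z)$ be the heights of the flat $z+V$. For $u\in\R^r$, consider the vector $v=(w_i,u_i^0+u)-z$, which has $\Pi_{A_0}v=u$.
\begin{itemize}
\item The right inclusion in \eqref{eq:fit} gives $\|v\|_S\ge\|u\|_D/\ell$.
\item If $u\in D/2\ell$, then $v$ is the sum of a vector in $E/2\ell$ and a vector in $V$ of length at most $\rho/2$, for $\rho$ large. The left inclusion gives $v\in S$.
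\end{itemize}

Let $a^*_u$ be the $u$-part of $a^*$, and take any $a\in a^*_u+(c_2g/2\ell)D^\circ$. This set of slopes has volume at least $c(g/\ell)^r/\vol D$. It lies in $\{|a|\le C_1\}$, because (F3) and \eqref{eq:fit} show that $\ell D$ contains a ball of radius $g/2$.

By \eqref{eq:growth}, after adding a constant, the function $u\mapsto\psi(w_i,u_i^0+u)-a\cdot u$ is at least $c_2g\|u\|_D/2\ell-g$ everywhere and at most $3g$ on $D/2\ell$. Let $g'$ be the power of two in $[g,2g)$. With parameter $g'$, it follows that $\pi_{i,a}\ge c/(\ell^r\vol D)$ on $u_i^0+D/2\ell$. Therefore
\begin{equation}\label{eq:nu}
\nu_{\psi,g'}(F)\ge c\,\ell^{-C}g^r(\vol D)^{-(s+2)}\qquad\text{if }u_i\in u_i^0+D/2\ell\text{ for all }i.
\end{equation}

\emph{Step 3: restriction to flats.} Let $(t,z)$ be cylindrical, let $E=S_t(z,k)$, and keep the notation of Step 2. Let $F_{z,A}$ be the flat through $z$ with slope $A$. Write $\varphi_t^F(w)=\varphi_t(w,b+Aw)$, and let $m_t^F$ be the $s$-dimensional quantity $m$ of this function.

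Consider the matrices $A$ such that every column of $A-A_0$ lies in $D/(4d\ell)$. They form a set of volume at least $c\,\ell^{-C}(\vol D)^s$. For each of them, $(A-A_0)w\in D/2\ell$ whenever $|w|\le2$. So \eqref{eq:nu} applies to $F_{z,A}$. Also $D\subseteq\Pi_AE+D/2$, which implies $D/2\subseteq\Pi_AE$.

Over each point of $\Pi_AE/2$, the fiber of $E$ contains a translate of half the central fiber. Hence
\[
\vol\{w:(w,Aw)\in E\}\le C\vol E/\vol D .
\]
Since $A$ is bounded, the section of $\varphi_t^F$ at $w_z$ and height $k$ lies in $C$ times this set. So $m_t^F(w_z,k)\ge c\,k^s(\vol D/\vol E)^2$. When we multiply the three estimates, the powers of $\vol D$ cancel:
\[
\int\nu_{\psi,g'}(F_{z,A})\,m_t^{F_{z,A}}(w_z,k)\,dA\ \ge\ c\,\ell^{-C}\,\frac{g^rk^s}{(\vol E)^2}.
\]

Apply this to $(\varphi/\|\varphi\|,\,g/\|\varphi\|)$, where $g$ is now the variable in the definition of a cylindrical pair. First replace $g$ by $0$ whenever $g<k\|\varphi\|/2d$. Since $\E_t\|\varphi\|\le1$, we still have $\E_tg\ge k/2d$, and H\"older's inequality gives $\E_t[\|\varphi\|^{1-r}g^r]\ge(k/2d)^r$. We conclude that
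\begin{equation}\label{eq:point}
m_t(z,k)\le C\ell^C\int\nu_t(F_{z,A})\,m_t^{F_{z,A}}(w_z,k)\,dA .
\end{equation}

\emph{Step 4: integration.} Let
\[
\nu^*(F)=\max_{t\text{ good}}\nu_t(F),\qquad Y_t(F)=\int_{|w|\le1}\ \max_{t'\le t,\ t'\text{ good}}m_{t'}^F(w,k)\,dw .
\]
Since $dz\,dA=dw\,dF$, inequality \eqref{eq:point} bounds the left side of the lemma by $C\ell^C\int\E[\nu^*(F)Y_n(F)]\,dF$.

Fix $F$ in the bounded set of relevant flats. At good times $\|\varphi^F_t\|\le2d$, because $\rho_d$ is large compared with $\rho_s$. Put $\Gamma=C(1+\mathcal M_s(k/2d))$ and $Y_{-1}=0$. The definition of $\mathcal M_s$, applied from a stopping time $\tau$ onward, gives $\E_\tau[Y_n-Y_{\tau-1}]\le\Gamma$. By Markov's inequality, once $Y$ exceeds $2j\Gamma$, it goes on to exceed $2(j+1)\Gamma$ with probability at most $1/2$. Thus $\Pr[Y_n>2j\Gamma]\le2^{-j}$.

Since $\nu^*\le k^{-C}$, this tail bound gives
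\[
\E[\nu^*Y_n]\le C\Gamma\log(1/k)\,\E\nu^*+\Gamma .
\]
Doob's inequality $\Pr[\nu^*>\lambda]\le\nu_0/\lambda$ gives $\E\nu^*\le1+C\nu_0\log(1/k)$. Integrating over $F$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:max}}

We use induction on $d$. Let $\theta$ be the smallest nonnegative number with $\mathcal M_d(h)\le h^{-\theta-o(1)}$; we know that $\theta\le d$. Fix $\beta\in(0,1)$, and put
\[
\gamma_r=\beta^{\,d+1-r}\quad(1\le r\le d+1),\qquad h_r=h^{1-\gamma_{r+1}/2}\quad(1\le r\le d).
\]
Thus $h<h_1<\dots<h_d$. We take $h$ small in terms of $d$ and $\beta$. The plan is to show that, apart from an easy case, every pair $(t,z)$ is cylindrical inside a section of one of the heights $h_r$.

\textbf{Part 1: Types.} Let $t$ be good and $z\in B$. Put $c_0=1/(288d\rho)$. If $c_0S_t(z,h_1)\subseteq S_t(z,h)$, then $m_t(z,h)\le Cm_t(z,h_1)$. Such pairs contribute at most $C\mathcal M_d(h_1)$ to $\mathcal M_d(h)$.

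For any other pair, let $E_0=S_t(z,h)\cap c_0S_t(z,h_1)$. This body contains $c_0S_t(z,h)$, and it contains a vector $v$ with $\Delta_v\varphi_t(z)=h$. So the random variable $g=\max_{v\in E_0}\Delta_v\varphi(z)$ satisfies $\E_tg\ge h$.

When $g>0$, the set $S=S^\infty_\varphi(z,g)$ contains $E_0$ but not $2E_0$. By John's theorem and simultaneous diagonalization, in some basis $E_0$ is $C$-comparable to $[-1,1]^d$ and $S$ is $C$-comparable to $\prod_i[-\ell_i,\ell_i]$. Here $\ell_1\le\dots\le\ell_d\le\infty$, and $\ell_1\le C$.

Let $r$ be the largest index with $\ell_r\le h^{-\gamma_r}$, and let $V$ be the span of the last $d-r$ basis vectors. Then
\begin{equation}\label{eq:gap}
E_0\ \cup\ \big(V\cap c\,h^{-\gamma_{r+1}}E_0\big)\ \subseteq\ S\ \subseteq\ Ch^{-\gamma_r}E_0+V .
\end{equation}
The index $r$ depends on $\varphi$. Some value of it accounts for at least $h/d$ of $\E_tg$. We call the least such value the \emph{type} of $(t,z)$.

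\textbf{Part 2: Rescaling.} Fix a type $r$. For each $z'\in2B$, take the epochs of Lemma \ref{lem:epochs} at $z'$ and height $h_r$. For epoch $i$, let $P=P_{z',i}=S_{\sigma_i}(z',h_r)$. By John's theorem, choose a linear map $G$ with
\[
12\sqrt d\rho\,GB\subseteq P\subseteq12d\rho\,GB .
\]
Define $\tilde\varphi(y)=\varphi(z'+Gy)/(dh_r)$ and $k=h/(dh_r)$. Given the history at $\sigma_i$, the functions $\tilde\varphi_t$, $t\ge\sigma_i$, form a convex martingale. Good times in the epoch are good for $\tilde\varphi$ as well, because $P/6\subseteq S_t(z',h_r)$.

Now let $(t,z)$ have type $r$. Take any $z'\in z+c_0S_t(z,h_r)$, and let $i$ be the epoch at $z'$ that contains $t$. By (F2) and Lemma \ref{lem:epochs}(a), $P$ is $24$-comparable to $S_t(z,h_r)$. Hence $c_0S_t(z,h_r)\subseteq GB$. It follows that $z=z'+Gy$ for some $y\in B$, and that $E_0\subseteq GB$.

We claim that $(t,y)$ is cylindrical for $\tilde\varphi$, with $\ell=Ch^{-\gamma_r}$. As the random variable, take $g/(dh_r)$ when the index of $\varphi$ is $r$, and $0$ otherwise.
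\begin{itemize}
\item Its conditional mean is at least $k/d$, by the definition of the type.
\item It is at most $2\|\tilde\varphi\|$, because $y\in B$ and $G^{-1}E_0\subseteq B$.
\item By (F4), the body $G\,S_{\tilde\varphi_t}(y,k)$ lies between $E_0$ and $E_0/c_0$. By (F1),
\[
\rho\,GB\subseteq P\subseteq C(h_r/h)E_0\subseteq c\,h^{-\gamma_{r+1}}E_0 .
\]
So \eqref{eq:gap} implies \eqref{eq:fit} for the subspace $G^{-1}V$.
\end{itemize}

\textbf{Part 3: The recursion.} For each pair $(t,z)$ of type $r$, the integral of $1/\vol P_{z',i}$ over the points $z'$ just considered is at least $c$. Let $J_{z',i}$ be the integral in Lemma \ref{lem:cyl} for the rescaled martingale. By Fubini's theorem and (F4), and since $|\det G|\ge c\vol P$,
\[
\int_B\ \max_{t:\,(t,z)\text{ of type }r}m_t(z,h)\,dz\ \le\ C\int_{2B}\sum_i m_{\sigma_i}(z',h_r)\,J_{z',i}\,dz' .
\]
Lemma \ref{lem:cyl} and the induction hypothesis give $\E_{\sigma_i}J_{z',i}\le h^{-C\gamma_r-o(1)}$. Applying Lemma \ref{lem:epochs}(b) and \eqref{eq:2B}, we obtain
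\[
\mathcal M_d(h)\le C\mathcal M_d(h_1)+\sum_{r=1}^d h^{-C\gamma_r-o(1)}\,\mathcal M_d(h_r/2d).
\]
Therefore $\theta\le(1-\gamma_{r+1}/2)\theta+C\gamma_r$ for some $r$, which means $\theta\le2C\beta$. The constant $C$ does not depend on $\beta$, so $\theta=0$. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Let $d=K-1$. Dropping the last coordinate identifies $\Sigma_K$ with a subset of $B$. Value functions extend to $\sqrt d$-Lipschitz convex functions on $\R^d$. Put $\varepsilon=T^{-2/(d+3)}$, so that
\[
\varepsilon T=\varepsilon^{-(d+1)/2}=T^{K/(K+2)}.
\]
Let $X\subseteq\Sigma_K$ be an $\varepsilon$-net of size at most $C\varepsilon^{-d}$, and restrict the forecasts to $X$. The forecasting game is now finite. By the minimax theorem, it suffices to attain the bound against each known randomized adversary. The forecaster can then compute the conditional mean $\mu_t$ of $y_t$ given the past. Let $x_t\in X$ be a nearest point to $\mu_t$.

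\medskip
\textbf{Part 1: Reduction to rounding.} Let $\mathcal R$ be the set of powers of two in $[\varepsilon/128,1]$. An \emph{anchor} is a pair $(p,r)\in X\times\mathcal R$. We start with one arbitrary anchor with $r=1$. In round $t$, the forecaster selects an existing anchor $(p_t,r_t)$ and announces $p_t$. Afterwards, for each $r\in\mathcal R$, it tosses an independent coin and creates the anchor $(x_t,r)$ with probability $\varepsilon r$. Thus
\begin{equation}\label{eq:anchors}
\E\sum_{\text{anchors }(p,r)}1/r\ \le\ C\varepsilon T\log T .
\end{equation}
Define the cost of rounding $x$ to $(p,r)$ as
\[
c_\varphi(x,p,r)=\Delta_{2(x-p)}\varphi(p)+\sum_{i=1}^d\Delta_{re_i}\varphi(p).
\]
It lies in $[0,C]$ and is linear in $\varphi$.

Consider the $n$ rounds assigned to one anchor $(p,r)$. Let $\bar x$, $\bar y$ and $\xi$ be the averages of $x_t$, $y_t$ and $y_t-\mu_t$ over these rounds. Apply Azuma's inequality, with a union bound over $X\times\mathcal R$ and over $n\le T$. With probability at least $1-1/T$, every anchor has $n|\xi|^2\le C\log T$. By convexity and the Lipschitz bound,
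\[
n\Delta_{\bar y-p}\varphi(p)\le n\Delta_{2(\bar x-p)}\varphi(p)+n\Delta_{2\xi}\varphi(p)+C\varepsilon n .
\]
The first term is at most $\sum_t\Delta_{2(x_t-p)}\varphi(p)$. If $\|2\xi\|_1\le r$, the second is at most $n\sum_i\Delta_{re_i}\varphi(p)$. Otherwise it is at most $Cn|\xi|\le Cn|\xi|^2/r\le C(\log T)/r$.

Splitting the rounds with a given forecast according to their anchors can only increase the regret. So Lemma \ref{lem:basic} and \eqref{eq:anchors} give
\begin{equation}\label{eq:red}
\E[\CDL]\le\E\sup_\varphi\sum_tc_\varphi(x_t,p_t,r_t)+C\varepsilon T\log^2T .
\end{equation}

\textbf{Part 2: Reduction to a convex martingale.} Bronshtein's theorem \cite{Bron} states that the uniformly bounded, uniformly Lipschitz convex functions on a ball in $\R^d$ have an $\varepsilon$-net in the supremum norm of size $\exp(C\varepsilon^{-d/2})$. The costs only evaluate $\varphi$ on $5B$. So, at a loss of $C\varepsilon T$, we may restrict the supremum in \eqref{eq:red} to a set $\Phi$ of value functions with $\log|\Phi|\le C\varepsilon^{-d/2}\le C\varepsilon T$.

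Consider an auxiliary game. An opponent chooses each $x_t\in X$ as a function of the earlier coins, and finally chooses $\varphi\in\Phi$ as a function of all the coins. A rounding rule chooses a distribution $\pi_t$ over existing anchors, as a function of $x_1,\dots,x_t$ and the earlier coins. The payoff is
\[
\E\sum_t\bar c_{\varphi,t},\qquad\text{where }\ \bar c_{\varphi,t}=\E_{(p,r)\sim\pi_t}\,c_\varphi(x_t,p,r).
\]
The payoff is linear in the rule, and the opponent has finitely many pure strategies. So the game has a value $\mathcal V$, and the forecaster draws its anchors from an optimal rule.

In the real game, fix the random seeds that generate the outcomes and the draws from $\pi_t$. Then $x_t$ is a function of the earlier coins, so $\E\max_{\varphi\in\Phi}\sum_t\bar c_{\varphi,t}\le\mathcal V$.

It remains to compare the drawn costs with their means. For each $\varphi$, the inequality $e^z\le1+2z$ on $[0,1]$ shows that
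\[
\exp\Big(\frac1C\sum_{s\le t}\big(c_\varphi(x_s,p_s,r_s)-2\bar c_{\varphi,s}\big)\Big)
\]
is a supermartingale. Summing over $\Phi$ and applying Jensen's inequality,
\[
\E\max_{\varphi\in\Phi}\sum_tc_\varphi(x_t,p_t,r_t)\le2\mathcal V+C\log|\Phi| .
\]
So it suffices to prove $\mathcal V\le\varepsilon^{-(d+1)/2-o(1)}$.

Fix a mixed strategy of the opponent. Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and the coins of the rounds before $t$, with $\mathcal F_0$ trivial. Then $\varphi_t=\E_t\varphi$ is a convex martingale. Dividing $\varphi$ by a constant, we may assume that all times are good. In round $t$, choose the existing anchor that minimizes $c_{\varphi_t}(x_t,\cdot,\cdot)$. By linearity, the payoff is the expected sum of these minima.

\medskip
\textbf{Part 3: Counting expensive rounds.} Call a round \emph{$h$-expensive} if its minimum exceeds $2(d+1)h$, and let $N_h$ be the number of such rounds. Since costs are bounded, the payoff is at most
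\begin{equation}\label{eq:layers}
C\varepsilon T+C\sum_h h\,\E N_h,
\end{equation}
where $h$ ranges over the powers of two in $[\varepsilon,1/2]$.

Fix such an $h$. For $z\in2B$, take the epochs of Lemma \ref{lem:epochs}, and let $P=S_{\sigma_i}(z,h)$. Let $r$ be the largest power of two with $rB\subseteq P/32$. By (F3), $r\in\mathcal R$. Say that round $t$ \emph{belongs to} $(z,i)$ if $t$ is in epoch $i$ and $x_t\in z+P/32$.

Suppose that a round belonging to $(z,i)$ creates an anchor $(p,r)$, and that a later round $t$ also belongs to $(z,i)$. All the points evaluated in $c_{\varphi_t}(x_t,p,r)$ lie in $z+\frac5{32}P\subseteq z+S_t(z,h)$. By (F2), each of the $d+1$ second differences is at most $2h$, so round $t$ is not $h$-expensive. Each round creates an anchor of radius $r$ with probability $\varepsilon r$. Hence, given the history at $\sigma_i$, the expected number of $h$-expensive rounds that belong to $(z,i)$ is at most $1/(\varepsilon r)$.

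Conversely, fix a round $t$ and take any $z\in x_t+S_t(x_t,h)/768$. For the epoch $i$ at $z$ that contains $t$, the body $P$ is $24$-comparable to $S_t(x_t,h)$. So $t$ belongs to $(z,i)$, and the integral of $1/\vol P$ over these $z$ is at least $c$.

Let $\varrho_t(z)$ be the inradius of $S_t(z,h)$. The last two paragraphs, Lemma \ref{lem:epochs}(b), and Cauchy--Schwarz give
\begin{align}
\E N_h&\le\frac C\varepsilon\ \E\int_{2B}\sum_i\frac{dz}{\varrho_{\sigma_i}(z)\,\vol S_{\sigma_i}(z,h)}\notag\\
&\le\frac{C\log(1/h)}{\varepsilon}\Big(\E\int_{2B}\max_t\varrho_t(z)^{-2}\,dz\Big)^{1/2}\Big(h^{-d}\,\E\int_{2B}\max_tm_t(z,h)\,dz\Big)^{1/2}.\label{eq:CS}
\end{align}
By Proposition \ref{prop:max} and \eqref{eq:2B}, the last factor is at most $h^{-d/2-o(1)}$.

For the other integral, let $r\le1$. If $\varrho_t(z)<r$, then by convexity $\sum_i\Delta_{\sqrt d\,re_i}\varphi_t(z)>h$. This sum is a nonnegative martingale, so Doob's inequality gives
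\[
\int_{2B}\Pr\big[\min_t\varrho_t(z)<r\big]\,dz\ \le\ \frac1h\sum_i\int_{2B}\Delta_{\sqrt d\,re_i}\varphi_0(z)\,dz\ \le\ \frac{Cr^2}{h}.
\]
The last step holds because, along a line in direction $e_i$, the integral of $\Delta_{\lambda e_i}\varphi_0$ equals $\lambda^2$ times the total increase in slope, and this increase is at most $C$. By (F3), $\varrho_t\ge h/2$. Summing over the powers of two $r\in[h/2,1]$ gives
\[
\E\int_{2B}\max_t\varrho_t(z)^{-2}\,dz\le C\log(1/h)/h .
\]

Substituting in \eqref{eq:CS}, we get $\E N_h\le\varepsilon^{-1}h^{-(d+1)/2-o(1)}$. So \eqref{eq:layers} is at most $\varepsilon^{-(d+1)/2-o(1)}$, uniformly over the opponent's strategy. This bounds $\mathcal V$, and \eqref{eq:red} gives $\E[\CDL]\le T^{K/(K+2)+o(1)}$. \qed

\end{document}
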